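# Provably Short Simulations: Fair Representations Make Multi-Party Non-Interactive Simulation Decidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Several parties observe correlated samples and wish to produce outputs with a prescribed joint distribution, without communicating. They may use arbitrarily many samples, so it is unclear whether their best achievable error can be computed. For two parties it can, and the best previous sample bound is exponential in a power of $1/\epsilon$. To our knowledge, the question has remained open for three or more parties. We settle it for every finite source and any number of parties, with a sample bound polynomial in $1/\epsilon$. For Gaussian sources we obtain a bound that does not depend on $\epsilon$ at all. The method is phrased in terms of fair representation learning. We treat the parties' joint output as a sensitive variable, and construct a representation of the samples that is nearly independent of it, yet leaves only a few samples' worth of randomness undetermined.

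## 1 Introduction

Correlated randomness is a resource in cryptography, communication and distributed control. The correlation that is available is seldom the one that is needed. *Non-interactive simulation* asks whether separated parties can convert one into the other by local processing. The obstacle to answering this algorithmically is that every additional sample might help, so a search over protocols has no evident stopping point.

We obtain a stopping point using localization, phrased in the framework of McNamara, Ong and Williamson [1]. In their model, a *data producer* releases a representation of an input $X$. They certify fairness for every downstream decision through the posterior of a sensitive variable $S$ given the representation. They certify utility by running the original decision rule on an approximate reconstruction of $X$.

We take $X$ to be all the samples used by a protocol, and $S$ to be the tuple of its outputs. If a representation $Z$ is fair, conditioning on $Z$ barely changes the law of $S$. A typical value of $Z$ can therefore be fixed in advance. Suppose also that each party can rebuild its share of $X$ from that value and a few fresh samples. The parties can then run their original rules on the rebuilt input, which gives a short protocol.

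We prove the following guarantees.

1. **Fairness.** Every finite-valued sensitive variable on a finite product space has a fair representation whose residual randomness is a bounded number of fresh samples.
2. **Sample complexity.** For a fixed finite source and fixed output alphabets, $\mathrm{poly}(1/\epsilon)$ samples reproduce any protocol to within $\epsilon$, for any number of parties.
3. **Decidability.** The optimal simulation error can be computed to any accuracy.
4. **Exact Gaussian simulation.** For a nonsingular Gaussian source of dimension $r$ and $K$ joint outputs, every limit of achievable laws is achieved exactly with $r(K-1)$ samples.

Section 2 reviews earlier work. Section 3 states the guarantees, and Section 4 gives the constructions. Section 5 discusses what remains open. All proofs are in Section 6.

## 2 Background

Non-interactive simulation goes back to Gács and Körner [2] and Witsenhausen [3]. Kamath and Anantharam [4] derived necessary conditions for it and also considered three or more parties. Ghazi, Kamath and Sudan [5] proved that the approximate problem is decidable for two parties with binary outputs. De, Mossel and Neeman [6] extended this to $k$ outputs per party, with a sample bound of Ackermann type. The best general bound we know is due to Ghazi, Kamath and Raghavendra [7]:

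$$\exp\big(\mathrm{poly}(k,\ 1/\epsilon,\ 1/(1-\rho),\ \log(1/\alpha))\big).$$

Here $\rho$ is the maximal correlation of the source and $\alpha$ is its smallest nonzero probability.

These two-party results replace the source by a Gaussian one using an invariance principle. For more parties, that reduction needs assumptions on the source [8]. For example, if $a$ and $b$ are independent fair bits, the three observations $(a,b,a\oplus b)$ are pairwise independent. Their Gaussian counterpart has no dependence at all. Our argument makes no such replacement.

For Gaussian sources, Borell's theorem [9] shows that one sample suffices for two parties with binary outputs. For larger alphabets, the bound of [7] is again exponential in $\mathrm{poly}(k,1/\epsilon)$. Heilman and Tarter [10] showed that partitions into $k$ sets of given measures that maximize noise stability can be taken to be $(k-1)$-dimensional. That result concerns a particular extremal problem. Ours preserves an arbitrary joint law.

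Our constructions borrow several ideas. Reducing dimension while preserving finitely many integrals is the localization method of Lovász and Simonovits [11]. Our Gaussian construction is a discrete-time form of Eldan's stochastic localization [12], with directions withheld as in [13, 14]. El Alaoui and Montanari [15] interpret localization as noisy observation, and each of our Gaussian steps applies a linear erasure in the sense of [16]. For finite sources we use combinatorial subspaces, whose mixtures also appear in the Polymath proof of the density Hales–Jewett theorem [17]. Our contribution is a localization whose pieces can be sampled by separated parties.

## 3 Theoretical guarantees for fair representations and short simulations

Write $\Delta_K$ for the probability simplex in $\mathbb R^K$, $\mathrm{TV}$ for total variation distance, and $\mu(g)=\int g\,d\mu$.

**Definition 1 (Protocol).** A *source* for $p$ parties is a distribution $P$ on $p$-tuples. In an *$n$-sample protocol*, party $i$ sees the $i$th components $x^i$ of $n$ independent samples. Using private randomness, it outputs an element of a finite set $\mathcal A_i$ with law $f_i(x^i)$.

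The joint output $S$ takes $K=\prod_i|\mathcal A_i|$ values, and we assume $K\ge2$. Its conditional law given the samples is

$$g(x)=f_1(x^1)\otimes\cdots\otimes f_p(x^p)\in\Delta_K,$$

so the *output law* is $P^n(g)$.

**Definition 2 (Simulation error).** For a target law $Q$, let $\delta(P,Q)$ be the infimum of $\mathrm{TV}(P^n(g),Q)$ over all $n$ and all $n$-sample protocols.

Until Section 3.3, the source has finite support $\Omega$ of size $q\ge2$, and $\alpha=\min_{a\in\Omega}P(a)$.

### 3.1 Guaranteeing fairness

We first specify the values that a representation may take.

**Definition 3 (Pattern).** A *pattern* $z$ of length $n$ and dimension $m$ is a word of length $n$ over $\Omega\cup\{*_1,\dots,*_m\}$ in which every wildcard $*_j$ occurs. For $u\in\Omega^m$, let $z(u)\in\Omega^n$ be the result of replacing each $*_j$ by $u_j$. Let $\mu_z$ be the law of $z(U)$ for $U\sim P^m$.

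**Definition 4 (Fair representation).** A random pattern $Z$ is an *$\epsilon$-fair representation* for $g:\Omega^n\to\Delta_K$ if

$$\mathrm{TV}(\mathbb E\mu_Z,\ P^n)\le\epsilon\qquad\text{and}\qquad\mathbb E\,\mathrm{TV}(\mu_Z(g),\ P^n(g))\le\epsilon .$$

The first condition lets us couple $X\sim P^n$ with $(Z,U)$ so that $X=Z(U)$ with probability at least $1-\epsilon$. Thus $Z$ can be viewed as a randomized function of $X$. If $S$ is drawn from $g(X)$, the two conditions put $(S,Z)$ within $2\epsilon$ of independence. For binary $S$ with mean $\pi$, every decision based on $Z$ then has statistical parity, as defined in [1], at most $2\epsilon/(\pi(1-\pi))$.

**Theorem 1 (Fair representations of bounded dimension).** *There is an absolute constant $C_0$ such that the following holds. For $\epsilon\in(0,1)$, let*

$$n_0=\left\lceil\alpha^{-10}\,(C_0\,qK/\epsilon)^{40qK}\right\rceil .$$

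*For every $n$, every $g:\Omega^n\to\Delta_K$ has an $\epsilon$-fair representation whose dimension is always at most $n_0$.*

No smoothness or influence condition is placed on $g$. We have not optimized the constants. However, polynomial growth in $1/\epsilon$, with an exponent linear in $q$, is unavoidable.

**Theorem 2 (Lower bound on dimension).** *Let $P$ be uniform on $q\ge3$ symbols. There is $c_q>0$ such that, for all sufficiently small $\epsilon$, there are $n$ and $g:\Omega^n\to\Delta_4$ for which every pattern with $\mathrm{TV}(\mu_z(g),P^n(g))\le\epsilon$ has dimension at least $c_q\epsilon^{-(q-2)/4}$.*

### 3.2 Guaranteeing sample complexity and decidability

A pattern only copies samples and inserts constants. Each party can perform both operations on its own components. This gives our main result.

**Theorem 3 (Simulation with any number of parties).** *Let $P$ be any finite source, and let $n_0$ be as in Theorem 1.*

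*(a) The output law of every protocol is within total variation $\epsilon$ of the output law of an $n_0$-sample protocol.*

*(b) There is an algorithm which, given rational $P$, $Q$ and $\epsilon$, computes $\delta(P,Q)$ to within $\epsilon$.*

In particular, one can distinguish $\delta(P,Q)=0$ from $\delta(P,Q)\ge\epsilon$. This is the sense of decidability used in [5, 6, 7].

For a fixed two-party source and fixed output alphabets, part (a) improves the dependence on $1/\epsilon$ in [7] from exponential to polynomial. The bound of [7] can still be smaller when $q$ is large and $\epsilon$ is fixed.

Some dependence on $\alpha$ is necessary. Suppose the parties receive a common fair bit with probability $2\alpha$, and a blank otherwise. They then need $\Omega(1/\alpha)$ samples to approximate a common fair bit to small constant error.

### 3.3 Guaranteeing exact simulation from Gaussian sources

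**Definition 5 (Gaussian source).** In a *Gaussian source of rank $r$*, the parties observe vectors that are jointly centered Gaussian, with a joint covariance matrix of rank $r$. The source is *nonsingular* if this matrix is invertible.

**Theorem 4 (Dimension independent of accuracy).** *For a Gaussian source of rank $r$, let $d=r(K-1)$. Every output law is a limit of output laws of $d$-sample protocols. If the source is nonsingular, every $Q$ with $\delta(P,Q)=0$ is exactly the output law of a $d$-sample protocol.*

Consider two parties with $k$ outputs each, who observe standard Gaussians of correlation $\rho\in(-1,1)$. Theorem 4 replaces the bound of [7] by $2(k^2-1)$, with no error. This is optimal up to a polynomial in $k$.

**Theorem 5 (Lower bound for Gaussian sources).** *In this two-party setting, for every $k\ge2$ and all sufficiently small $\rho>0$, some output law cannot be achieved with fewer than $k-1$ samples.*

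## 4 Constructive approach

### 4.1 Constructing a representation

The data producer reduces the dimension gradually. Fair bits illustrate one step, which resembles von Neumann's pairing trick [18]. Examine two bits. If they differ, reveal both. If they agree, reveal only that fact, which leaves one wildcard used twice. In every case the conditional mean of their sum is unchanged. So if the two bits have the same first-order effect on $S$, the step reveals nothing about $S$ at first order.

For a general source we use a larger block.

**Definition 6 (Balanced block).** For $t\ge1$, fix nonnegative integers $(N_a)_{a\in\Omega}$ with $\sum_aN_a=2t$ and $|N_a-2tP(a)|<1$. A *balanced block* is a uniformly random ordering of

- $4t$ wildcards used once each,
- $t$ wildcards used twice each, and
- $N_a$ copies of each symbol $a$.

A balanced block has length $8t$ and dimension $5t$. Its constants remove variance from the symbol counts, and its repeated wildcards restore exactly that variance.

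When $m$ wildcards remain, the producer sets $t=\lceil m^{9/10}\rceil$. It finds $8t$ wildcards whose first-order effects on $S$ nearly coincide and whose interactions are small, and substitutes a balanced block for them. It repeats this until at most $n_0$ wildcards remain.

### 4.2 Constructing a protocol

To shorten a given protocol, fix a good value of the representation and substitute it into every party's rule. To estimate $\delta(P,Q)$, search over $n_0$-sample protocols with discretized output probabilities. For a fixed source and fixed alphabets, this search takes time $\exp\exp(\mathrm{poly}(1/\epsilon))$. We make no claim of practical efficiency.

## 5 Conclusion and future work

A fair representation can be fixed in advance with little effect on the law of the sensitive variable. We constructed representations whose residual randomness is small and can be supplied locally. This makes approximate non-interactive simulation decidable for any number of parties, and gives exact finite-dimensional simulation for nonsingular Gaussian sources. Substitution requires no messages, so Theorem 3(a) also holds for interactive protocols with any prescribed communication budget.

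We have not decided exact membership, that is, whether $\delta(P,Q)=0$ without a gap promise. It also remains open whether the exponent in Theorem 3(a) can be an absolute constant. Theorem 2 rules this out for patterns, but not for other ways of modifying a protocol.

## 6 Proofs of theoretical guarantees

Vector norms are Euclidean unless marked otherwise, and function norms are $L^2$ norms. The letter $C$ denotes absolute constants. We use the standard Efron–Stein and Hermite decompositions [19] and the following result.

**Zhai's central limit theorem [20].** *Let $\xi_1,\dots,\xi_j$ be i.i.d. centered vectors in $\mathbb R^q$ with covariance $\Gamma$ and $\|\xi_i\|\le\beta$. Then $\sum_i\xi_i$ is within quadratic Wasserstein distance $5\sqrt q\,\beta(1+\ln j)$ of $N(0,j\Gamma)$.*

**Lemma 1 (A balanced block resembles independent samples).** *A balanced block $W$ satisfies*

$$\theta:=\mathrm{TV}(\mathbb E\mu_W,\ P^{8t})\le\frac{6q(1+\ln4t)}{\sqrt{\alpha t}}.$$

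*Proof.* Both laws are exchangeable, so $\theta$ equals the distance between their vectors of symbol counts. Write $\mathrm{Mult}(j)$ for the count vector of $j$ samples from $P$. The two count vectors have the laws of $H+T$ and $H+T'$, where

$$H\sim\mathrm{Mult}(4t),\qquad T\sim\mathrm{Mult}(4t),\qquad T'\sim2\,\mathrm{Mult}(t)+N,$$

and $H$ is independent of $T$ and $T'$.

Apply Zhai's theorem to the vectors $e_a-P$ with $a\sim P$, taking $\beta=\sqrt2$. It compares both $T-4tP$ and $2(\mathrm{Mult}(t)-tP)$ with the same Gaussian $N(0,4t\Gamma)$. Also $\|N-2tP\|\le\sqrt q$. The triangle inequality therefore gives a coupling with

$$\mathbb E\|T-T'\|_1\le\sqrt q\ \mathbb E\|T-T'\|\le(15\sqrt2+1)\,q(1+\ln4t).$$

Next we bound the effect of shifting $H$. The likelihood ratio of $H+e_a$ with respect to $\mathrm{Mult}(4t+1)$, at the point $x$, is $x_a/((4t+1)P(a))$. This ratio has variance at most $1/(4t\alpha)$, so the two laws are within $\frac12(4t\alpha)^{-1/2}$. Hence

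$$\mathrm{TV}(H+e_a,\ H+e_{a'})\le(4t\alpha)^{-1/2}.$$

The integer vectors $T$ and $T'$ have the same coordinate sum, so they differ by $\|T-T'\|_1/2$ moves of the form $e_a-e_{a'}$. Taking $H$ independent of the coupled pair gives $\theta\le\mathbb E\|T-T'\|_1/(4\sqrt{\alpha t})$, which proves the lemma. ∎

**Lemma 2 (One reduction step).** *Let $D=qK$, $m\ge3^{40D}$ and $t=\lceil m^{9/10}\rceil$. For every $g:\Omega^m\to\Delta_K$ there is a random pattern $W$ of length $m$ and dimension $m-3t$ such that*

$$\mu_W(g)-P^m(g)=\xi+\zeta,$$

*where $\xi$ and $\zeta$ are functions of $W$ satisfying*

$$\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2\le C\,\frac tm\,m^{-1/(20D)},\tag{1}$$

$$\mathbb E\|\zeta\|+\mathrm{TV}(\mathbb E\mu_W,P^m)\le\frac C\alpha\,\frac tm\,m^{-1/10}.\tag{2}$$

*Proof.* Let $g=\sum_{F\subseteq[m]}g_F$ be the Efron–Stein decomposition. Its terms are orthogonal, $\mathbb E[g\mid X_J]=\sum_{F\subseteq J}g_F$, and $\sum_F\|g_F\|^2\le1$. Regard $v_i=g_{\{i\}}$ as a mean-zero element of the $D$-dimensional space $L^2(P;\mathbb R^K)$.

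*Step 1: find coordinates with similar first-order effects.* At least $m/2$ of the $v_i$ lie in the ball of radius $\sqrt{2/m}$. Put $s=3m^{-1/(40D)}\le1$. That ball can be covered by at most $(3/s)^D=m^{1/40}$ balls of radius $s\sqrt{2/m}$. One of them contains $v_i$ for all $i$ in a set $I$ with $|I|\ge m^{39/40}/2$.

Let $v$ be one of these $v_i$. Then

$$\|v\|^2\le2/m,\qquad\|v_i-v\|^2\le72\,m^{-1-1/(20D)}\quad(i\in I).$$

The lower bound on $m$ ensures that $8t\le|I|$.

*Step 2: find a block with small interactions.* A uniformly random $8t$-subset of $I$ contains any given set of two or more coordinates with probability at most $(8t/|I|)^2$. So some $J\subseteq I$ of size $8t$ satisfies

$$\sum_{F\subseteq J,\ |F|\ge2}\|g_F\|^2\le(8t/|I|)^2\le512\,\frac tm\,m^{-1/20}.$$

On $\Omega^J$ define

$$h=\mathbb E[g\mid X_J]-P^m(g),\qquad\ell(x)=\sum_{i\in J}v(x_i),\qquad R=h-\ell .$$

Under $P^J$, the function $R$ has mean zero. By orthogonality,

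$$\|R\|^2=\sum_{i\in J}\|v_i-v\|^2+\sum_{F\subseteq J,\ |F|\ge2}\|g_F\|^2\le C\,\frac tm\,m^{-1/(20D)}.\tag{3}$$

*Step 3: substitute a balanced block.* Let $W$ consist of a balanced block on $J$ and a separate wildcard at every other coordinate. Its dimension is $m-3t$, and $\mathrm{TV}(\mathbb E\mu_W,P^m)$ equals the quantity $\theta$ of Lemma 1.

Given $W$, let $X'$ be the restriction to $J$ of a sample from $\mu_W$. The other coordinates are independent samples from $P$, so

$$\mu_W(g)-P^m(g)=\mathbb E[h(X')\mid W].$$

Since $v$ has mean zero, wildcards contribute nothing to the conditional mean of $\ell$. Thus

$$\mathbb E[\ell(X')\mid W]=c:=\sum_a(N_a-2tP(a))\,v(a),$$

$$\|c\|\le\sum_a\|v(a)\|\le\alpha^{-1}\sqrt{2/m}.$$

*Step 4: split the change.* Extend the probability space by a variable $X\sim P^J$ with $\Pr(X\ne X')=\theta$. Set

$$\xi=\mathbb E[R(X)\mid W],\qquad\zeta=c+\mathbb E[R(X')-R(X)\mid W].$$

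Their sum is $\mathbb E[h(X')\mid W]$. Statement (1) follows from $\mathbb ER(X)=0$, Jensen's inequality and (3).

For (2), note that $\|h(x)\|\le\sqrt2$ for every $x$. Independence of the samples and of the wildcards gives

$$\mathbb E\|\ell(X)\|^2=8t\|v\|^2\le2,\qquad\mathbb E\|\ell(X')-c\|^2=(4t+2^2t)\|v\|^2\le2 .$$

So $R(X')-R(X)$ has $L^2$ norm at most $4\sqrt2+\|c\|$. It vanishes outside an event of probability $\theta$. By Cauchy–Schwarz,

$$\mathbb E\|\zeta\|+\theta\le2\|c\|+7\sqrt\theta .$$

Lemma 1 and $q\le1/\alpha$ give

$$\sqrt\theta\le C\alpha^{-3/4}(\ln m)^{1/2}m^{-9/40}\le C\alpha^{-1}m^{-1/5}.$$

The same final bound holds for $\|c\|$. Since $t/m\ge m^{-1/10}$, this proves (2). ∎

**Proof of Theorem 1.** Take $C_0\ge3$, so that $n_0\ge3^{40D}$. Start from the pattern $Z_0$ with $n$ distinct wildcards.

While $Z_j$ has dimension $m_j>n_0$, apply Lemma 2 to the function $u\mapsto g(Z_j(u))$. Substitute the resulting pattern into $Z_j$ to obtain $Z_{j+1}$. The dimensions are deterministic and satisfy $m_{j+1}=m_j-3t_j\ge m_j/2$. Let $Z$ be the final pattern.

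For $0<\beta\le1$, summing over the steps performed gives

$$\sum_j\frac{t_j}{m_j}\,m_j^{-\beta}\le\frac13\sum_j\int_{m_{j+1}}^{m_j}x^{-1-\beta}\,dx\le\frac13\int_{n_0/2}^\infty x^{-1-\beta}\,dx\le\frac{n_0^{-\beta}}\beta.\tag{4}$$

We have $\mu_Z(g)-P^n(g)=\sum_j(\xi_j+\zeta_j)$. Each $\xi_j$ has mean zero given the preceding steps, so the $\xi_j$ are orthogonal. Combining (1), (2) and (4),

$$\mathbb E\,\mathrm{TV}(\mu_Z(g),P^n(g))\le C\sqrt K\left(\sqrt D\ n_0^{-1/(40D)}+\alpha^{-1}n_0^{-1/10}\right).$$

Pushing measures forward through $Z_j$, and then averaging over $Z_j$, cannot increase total variation. So (2) and (4) also give

$$\mathrm{TV}(\mathbb E\mu_Z,P^n)\le\sum_j\mathrm{TV}(\mathbb E\mu_{Z_{j+1}},\mathbb E\mu_{Z_j})\le C\alpha^{-1}n_0^{-1/10}.$$

By the definition of $n_0$, both $n_0^{-1/(40D)}$ and $\alpha^{-1}n_0^{-1/10}$ are at most $\epsilon/(C_0D)$. Since $K\le D$, both displayed bounds are at most $\epsilon$ when $C_0$ is a sufficiently large absolute constant. ∎

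**Proof of Theorem 2.** Constants in this proof may depend on $q$. The mean-zero unit vectors of $L^2(P)$ form a sphere of dimension $q-2$. For small $s>0$, choose such vectors $u_1,\dots,u_n$ at pairwise distance at least $s$, with $n\ge c\,s^{-(q-2)}$. Define

$$L_1(x)=n^{-1/2}\sum_iu_1(x_i),\qquad L_2(x)=n^{-1/2}\sum_iu_i(x_i).$$

Let $B=\epsilon^{-1/4}$, and let $[y]$ denote $y$ clipped to the interval from $-B$ to $B$. The first three coordinates of $g$ are

$$\frac{[L_1]^2}{3B^2},\qquad\frac{[L_2]^2}{3B^2},\qquad\frac{B+[L_2]}{6B}.$$

The fourth coordinate makes their sum one.

Under any $\mu_z$, including $P^n$, each $L_j$ is a constant plus a sum of independent centered functions on $\Omega$. Expanding the fourth power gives $\mathbb EL_j^4=O((\mathbb EL_j^2)^2)$. So whenever $\mathbb EL_j^2\le2$, clipping changes the first two moments by $O(B^{-2})=O(\sqrt\epsilon)$. Under $P^n$, both $L_j$ have mean zero and variance one.

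Now suppose $\mathrm{TV}(\mu_z(g),P^n(g))\le\epsilon$. Under $\mu_z$ we then have

$$\mathbb E[L_j]^2=1+O(\sqrt\epsilon),\qquad\mathbb E[L_2]=O(\sqrt\epsilon),$$

where the brackets denote clipping. This forces $\mathbb EL_j^2\le2$. Otherwise, scaling $L_j$ down to second moment 2 would show that its clipped second moment is at least $2-O(\sqrt\epsilon)$. Hence the variances $V_j$ of $L_j$ under $\mu_z$ satisfy

$$V_1\le1+O(\sqrt\epsilon),\qquad V_2\ge1-O(\sqrt\epsilon).$$

A wildcard used $b$ times contributes $b^2/n$ to $V_1$. Since $\langle u_i,u_{i'}\rangle\le1-s^2/2$ for $i\ne i'$, its contribution to $V_2$ is at most

$$\frac{b^2-\frac{s^2}2b(b-1)}n\le\frac{(1-\frac{s^2}4)b^2+\frac{s^2}4}n .$$

If $z$ has dimension at most $n/2$, summing gives $V_2\le(1-s^2/4)V_1+s^2/8$. It follows that $s^2=O(\sqrt\epsilon)$. This is false when $s$ is a large enough multiple of $\epsilon^{1/4}$. For that choice of $s$, the dimension exceeds $n/2\ge c_q\epsilon^{-(q-2)/4}$. ∎

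**Proof of Theorem 3.** (a) Apply Theorem 1 to the function $g$ of the protocol. Some value $z$ of the representation satisfies $\mathrm{TV}(\mu_z(g),P^n(g))\le\epsilon$, and it has dimension $m\le n_0$.

Given $U\sim P^m$, party $i$ forms its components of $z(U)$. At a constant $a\in\Omega$, it uses the $i$th component of $a$. At a wildcard $*_j$, it uses its own component of $U_j$. It then applies $f_i$. The output law of this protocol is $\mu_z(g)$.

(b) Compute $n_0$ for accuracy $\epsilon/2$, and let $M=\lceil2pK/\epsilon\rceil$. Each local output distribution can be rounded to multiples of $1/M$ at a cost of at most $K/M$ in total variation. This changes the joint output law by at most $\epsilon/2$.

There are finitely many rounded $n_0$-sample protocols, and their errors are computable rational numbers. By (a), the least of these errors lies between $\delta(P,Q)$ and $\delta(P,Q)+\epsilon$. ∎

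**Proof of Theorem 4.** Represent $n$ samples by a standard Gaussian matrix $X\in\mathbb R^{n\times r}$. Party $i$ observes $XB_i$ for a fixed matrix $B_i$. We may assume $n>d$.

For the first assertion, we may also assume that each $f_i$ is Lipschitz. To see this, approximate $f_i$ in $L^1$ by a Lipschitz function and project onto the simplex. Then $g$ is a Lipschitz function of $X$.

Let $\mu_{A,L}$ be the law of $A+LU$, where $U$ is a standard Gaussian matrix with $r$ columns. The parties can sample their views of this law locally, because

$$(A+LU)B_i=AB_i+L(UB_i).$$

If $L$ has rank at most $d$, the singular value decomposition shows that $d$ samples suffice.

*Step 1: withhold the first-order effects.* Start from $(A,L)=(0,I)$ and fix $\eta\in(0,1)$. At the current state, put

$$\tilde g(U)=g(A+LU),\qquad V_a=\mathbb E[U\tilde g_a(U)]\in\mathbb R^{n\times r}\quad(a=1,\dots,K).$$

Since $\sum_aV_a=0$, the columns of these matrices span a space of dimension at most $d$. By Gram–Schmidt, choose measurably an orthogonal projector $\Pi$ of rank $n-d$ with $\Pi V_a=0$ for all $a$.

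Put $M=(I-\Pi)+\sqrt{1-\eta}\,\Pi$. Draw a fresh standard Gaussian matrix $G$, and update

$$A'=A+\sqrt\eta\,L\Pi G,\qquad L'=LM .$$

Because $\eta\Pi+M^2=I$, the average of $\mu_{A',L'}$ over $G$ is $\mu_{A,L}$. So $\mu_{A,L}(g)$ is a martingale.

*Step 2: bound the leakage.* Let $h(\Pi U)=\mathbb E[\tilde g(U)\mid\Pi U]$. Then

$$\mu_{A',L'}(g)=\mathbb E_U\,h\big(\sqrt\eta\,\Pi G+\sqrt{1-\eta}\,\Pi U\big).$$

This operation multiplies the degree-$j$ Hermite component of $h$ by $\eta^{j/2}$. The degree-one component vanishes because $\Pi V_a=0$. The martingale increment therefore has conditional second moment at most $\eta^2$. After $N$ steps,

$$\mathbb E\|\mu_{A,L}(g)-\mu_{0,I}(g)\|^2\le N\eta^2.\tag{5}$$

*Step 3: bound the reconstruction error.* Now $L=M_1\cdots M_N$. The product of the $d+1$ largest singular values of a matrix is the operator norm of its $(d+1)$st exterior power, so it is submultiplicative. For each $M_j$ this product is $\sqrt{1-\eta}$. Hence

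$$\sigma_{d+1}(L)\le(1-\eta)^{N/(2d+2)} .$$

Let $L_0$ be the best rank-$d$ approximation of $L$. As in the utility guarantee of [1, Section 3.3], reconstruction error controls the change in a Lipschitz rule:

$$\|\mu_{A,L_0}(g)-\mu_{A,L}(g)\|\le\mathrm{Lip}(g)\,\mathbb E\|(L-L_0)U\|_F\le\mathrm{Lip}(g)\sqrt{nr}\ \sigma_{d+1}(L).\tag{6}$$

Take $\eta=N^{-2/3}$ and let $N\to\infty$. The bounds in (5) and (6) both tend to zero. For each $N$, fix a realization of $(A,L)$ whose squared error is at most the bound in (5). The corresponding $d$-sample protocols prove the first assertion.

*Step 4: pass to the limit.* Suppose the source is nonsingular. The joint law of the parties' views of $d$ samples then has an integrable density $\varphi$ with respect to the product of its marginals.

Given a sequence of $d$-sample protocols, pass to a subsequence along which every rule converges weak-$*$ in $L^\infty$. The limiting rules take values in the simplex almost everywhere.

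Each output probability is the integral of $\varphi\prod_if_{i,a_i}$ against the product measure. If $\varphi$ is replaced by a product of integrable one-party functions, this integral factorizes and so converges to its value at the limiting rules. Such products span a dense subspace of $L^1$, and $|\prod_if_{i,a_i}|\le1$. Convergence therefore holds for $\varphi$ itself.

Thus the set of $d$-sample output laws is closed. Together with the first assertion, this proves the second. ∎

**Proof of Theorem 5.** Let $Q\in\mathbb R^{k\times k}$ be the output law of an $n$-sample protocol, with marginals $\pi$ and $\pi'$. The Hermite expansion gives

$$Q-\pi\pi'^{\top}=\rho\,F_1F_2^\top+E,$$

where $F_i\in\mathbb R^{k\times n}$ holds the degree-one coefficients of $f_i$. Since $\|f_i\|\le1$, Cauchy–Schwarz gives $\|E\|_{\mathrm{op}}\le\rho^2$. If $n\le k-2$, the first term has rank at most $k-2$, so

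$$\sigma_{k-1}(Q-\pi\pi'^\top)\le\rho^2 .$$

Now let each party use $k$ samples and output the index of its largest observation. This index is independent of the sum of its observations. By symmetry, $F_1=F_2=c_k(I-\mathbf 1\mathbf 1^\top/k)$ for some $c_k>0$. For this protocol, the same singular value is at least $\rho c_k^2-\rho^2$. That exceeds $\rho^2$ whenever $0<\rho<c_k^2/2$. ∎
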